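\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\lb}{\boldsymbol{\lambda}}

\begin{document}
\title{Publicly Observed Consent in Data Analytics Games: A Sharp Participation Threshold and the Value of Mandatory Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the estimation game of Chessa, Grossklags and Loiseau, individuals choose how much noise to add to their data, and the accuracy of the estimated mean is a public good. Everybody contributes, and the variance vanishes as the population grows. We ask whether this remains true when consent is collected first, and the list of participants is announced before the noise is chosen.

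Suppose that privacy costs are proportional to the $k$-th power of the precision, with coefficients in a fixed range, and that the estimation cost is the variance. Then the answer changes at $k=1+\sqrt2$. From this value on, everybody consents. Below it, the expected number of participants is bounded in every equilibrium, pure or mixed, however large the population. The same collapse occurs for every increasing convex estimation cost, when the privacy costs come from a finite family of smooth convex functions with positive curvature at zero.

For monomial costs, a \emph{maximum} precision level, that is, mandatory noise, restores the original rate of convergence. We find the exact asymptotic variance under the best such level when the limiting distribution of the coefficients is atomless. The threshold $1+\sqrt2$ persists in $d$-dimensional linear regression with monomial costs, unrestricted precisions and the trace criterion. For $k=2$, a pure equilibrium of finite cost has at most $5d$ participants, and the constant $5$ is optimal.
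\end{abstract}

\section{Introduction}

\subsection{Background}

People who hand personal data to a research project lose some privacy, while the findings are available to all. Chessa, Grossklags and Loiseau \cite{CGL} model this as a game in which each of $n$ agents selects the precision of her report, and all agents care about the variance of the estimated population mean. Their conclusions are encouraging. Every agent contributes without being paid. For identical agents the variance tends to zero as $n$ grows, and a well-chosen minimum precision level reduces it further.

Many studies enroll their subjects before any data changes hands. For this reason, \cite[Section VI-A]{CGL} also defines a two-stage game, in which the set of consenting agents is announced before precisions are chosen. The equilibria of this game are derived there for identical agents with monomial costs, in a particular range of minimum precision levels. The finding is that the best attainable variance is the same as with one stage.

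\subsection{Problem Statement and Approach}

We ask a more basic question about the two-stage game. \emph{Does the estimate still converge once consent is public? If it does not, which restriction on the precisions makes it converge?}

A public refusal is a commitment, and the remaining participants partly make up for it. Suppose that privacy costs are proportional to $\lambda^k$, where $\lambda$ is the precision, and that the estimation cost is the variance. A participant pays a fraction $1/k$ of the value of the precision she supplies. In a large group, the reaction of the others cancels all but a fraction $(k-1)/(k+1)$ of that precision. The two fractions agree at $k=1+\sqrt2$. We turn this comparison into bounds that cover heterogeneous and non-monomial costs, mixed strategies, and regression in any dimension.

\subsection{Contributions}

First, we locate the threshold. If the estimation cost is the $q$-th power of the variance, the critical exponent is $1+\sqrt{1+q}$. At and above it, consent is strictly dominant (Theorem~\ref{th:full}). Below it, under uniform bounds on the privacy costs, the expected number of participants is bounded in all equilibria (Theorem~\ref{th:collapse}). The collapse is the typical case. It holds for every estimation cost allowed in \cite{CGL} and every finite family of privacy costs allowed there that have $c''(0)>0$.

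Second, we compare remedies. Under the hypotheses of the collapse, a small minimum precision level leaves every collapsed pure equilibrium in place, and a large one bounds participation by itself (Theorem~\ref{th:floor}). We also give a counterexample to the uniqueness statement in \cite[Lemma~2]{CGL}. A maximum precision level never helps in the one-stage game, but here it can reduce the variance by an unbounded factor. For identical agents it recovers the one-stage outcome exactly (Proposition~\ref{pr:hom}). For monomial privacy costs, linear estimation cost and an atomless limiting distribution of types in a bounded range, we compute the optimal level and the resulting variance (Theorem~\ref{th:ceiling}). With quadratic costs whose coefficients differ by a factor of at most $R$, the asymptotic loss relative to the one-stage game is at most $(1+\frac12\ln R)^{1/3}$, and this bound is tight.

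Third, we treat linear regression in dimension $d$, with monomial costs, unrestricted precisions and the trace criterion (Theorem~\ref{th:reg}). The threshold is $1+\sqrt2$ for every $d$. Below it, a pure equilibrium of finite cost has at most $d(2k+1)/(1+2k-k^2)$ participants, and the coefficient of $d$ cannot be lowered.

\subsection{Roadmap}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model} sets up the game. Section~\ref{sec:free} establishes the threshold, and Section~\ref{sec:mod} studies restrictions on the precisions. Section~\ref{sec:reg} covers regression, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Related Work}\label{sec:rel}

Estimation accuracy was modeled as a public good by Ioannidis and Loiseau; see the extended version by Gast et al.\ \cite{GILR}. The minimum precision level and the two-stage game are due to \cite{CGL}, and Chessa and Loiseau \cite{CL} carry minimum contribution levels over to general public goods. Roussillon et al.\ \cite{RGLM} study a one-stage regression game with privately known features. For identical costs $\lambda^k$ and a criterion of degree $q$, they obtain an estimation cost of order $n^{-q(k-1)/(k+q)}$. Consistency in that setting fails only at $k=1$. In the games studied here, public consent moves this boundary past the quadratic case.

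Bassily et al.\ \cite{BDSZZ} study coalitions whose members choose their own differential privacy levels. They find that full decentralization is very inefficient, and that a centrally fixed noise level closes the gap up to constants. Their estimate is withheld from non-members, and its variance is separable in the members' choices. Our estimate is available to all, and the inefficiency comes from participants compensating for those who refuse. Proposition~\ref{pr:hom}-(ii) is a counterpart of their fixed level.

That an observable commitment encourages free riding is a classical theme. It appears in Varian's analysis of sequential contributions \cite{Varian} and in the participation games of Saijo and Yamato \cite{SY}. Wakayama and Yamato \cite{WY} compare participation in the voluntary contribution mechanism with participation in efficient mechanisms. Small stable groups are familiar from cartels \cite{dA} and environmental agreements \cite{Barrett}, and Finus and Maus \cite{FM} show that less ambitious agreements can attract more members. In these last three works the members act jointly, whereas our participants remain non-cooperative. We claim none of these general ideas. Our contributions are the sharp threshold, the bounds on participation and the law of the optimal maximum level. For the second stage we use the replacement functions of Cornes and Hartley \cite{CH} and the potential function of \cite{GILR}.

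\section{The Model}\label{sec:model}

\subsection{Precisions and Costs}

We use the model of \cite{CGL}. Each agent $i\in N=\{1,\dots,n\}$, with $n\ge2$, holds an independent observation of an unknown mean, with variance $\sigma^2$. By adding noise, she releases it with a precision (inverse variance) $\lambda_i\in[0,L]$, where $L=1/\sigma^2$. The precision-weighted average has variance $1/X$, where $X=\sum_j\lambda_j$. Agent $i$ minimizes
\[
J_i=c_i(\lambda_i)+G(X),\qquad G(X)=F(1/X),\qquad G(0)=+\infty .
\]
All costs are common knowledge.

\begin{assumption}\label{as:c}
Each privacy cost $c_i:[0,L]\to\mathbb R_+$ is continuously differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$.
\end{assumption}

\begin{assumption}\label{as:F}
The estimation cost $F:(0,\infty)\to\mathbb R_+$ is continuously differentiable and convex, with $F'>0$.
\end{assumption}

These assumptions are in force throughout, and $F$ and $L$ do not depend on $n$. The marginal value of precision, $g(X)=-G'(X)=F'(1/X)/X^2$, is continuous and decreases strictly from $+\infty$ to $0$.

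A cost function $\psi$ has \emph{order at least $k$} on an interval if $\psi'(u)/u^{k-1}$ is non-decreasing there, and \emph{order at most $k$} if this ratio is non-increasing. The monomial $u^k$ has both properties. Every $F$ has order at least $1$.

\subsection{The Two-Stage Game $\Gamma^2(\eta,b)$}

The analyst fixes a minimum level $\eta$ and a maximum level $b$, with $0\le\eta\le b\le L$ and $b>0$. A maximum level obliges each participant to add noise of variance at least $1/b-\sigma^2$. In the first stage, the agents simultaneously consent or refuse. The set $P$ of consenting agents is then announced. In the second stage, each $i\in P$ chooses $\lambda_i\in[\eta,b]$, and the others supply $0$. The two-stage game of \cite{CGL} is $\Gamma^2(\eta,L)$. The one-stage game $\Gamma$ is the second stage of $\Gamma^2(0,L)$ with $P=N$.

We write $P\cup i$ and $P\setminus i$ for adding and removing one agent. Let
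\[
\ell_i(X)=\argmin_{\lambda\in[\eta,b]}\ \{c_i(\lambda)-g(X)\lambda\}.
\]
This function is positive, continuous and non-increasing.

\begin{lemma}\label{le:second}
For $P\neq\emptyset$, the second stage has a unique Nash equilibrium. It is $\lambda_i=\ell_i(X_P)$, where $X_P$ is the unique solution of $X=\sum_{j\in P}\ell_j(X)$. Moreover:
\begin{itemize}
\item[(i)] for every $u>0$, $X_P$ lies between $u$ and $\sum_{j\in P}\ell_j(u)$;
\item[(ii)] if $i\in P$ and $|P|\ge2$, then $0<X_P-X_{P\setminus i}\le\ell_i(X_P)$.
\end{itemize}
\end{lemma}

Put $X_\emptyset=0$. The gain of agent $i$ from consenting is
\[
\Delta_i(P)=G(X_{P\setminus i})-G(X_{P\cup i})-c_i\big(\ell_i(X_{P\cup i})\big).
\]
Consent is \emph{strictly dominant} if $\Delta_i(P)>0$ for all $i$ and $P$. Suppose that the agents consent independently with probabilities $\pi_i$. The profile $\pi$ is an \emph{equilibrium} if $\E\Delta_i(P)\ge0$ whenever $\pi_i>0$, and $\E\Delta_i(P)\le0$ whenever $\pi_i<1$. This is the first-stage condition for subgame perfection. We identify a pure equilibrium with its set $P$.

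Every equilibrium has a \emph{sure participant}, an agent with $\pi_i=1$, since otherwise all expected gains would be infinite. We write $m=\sum_i\pi_i$ for the expected number of participants. By Jensen's inequality, the expected variance satisfies
\begin{equation}\label{eq:jensen}
\E[1/X_P]\ge\sigma^2/m .
\end{equation}

\section{The Two-Stage Game without Restrictions}\label{sec:free}

\subsection{The Participation Threshold}

For $k>1$ and $q\ge1$, define
\[
k^*(q)=1+\sqrt{1+q},\qquad \alpha=\frac{k-1}{k+q},\qquad
\phi(s)=\frac{(1-s)^{-q\alpha}-1}{qs}\quad(0<s<1).
\]
The inequality $k<k^*(q)$ is equivalent to $\alpha<1/k$. By strict convexity of $(1-s)^{-q\alpha}$, the function $\phi$ increases strictly from $\alpha$ to $+\infty$. So for $k<k^*(q)$ there is a unique $s^*=s^*(k,q)\in(0,1)$ with $\phi(s^*)=1/k$. For example, $s^*(2,1)\approx0.4675$ is the positive root of $s^3+5s^2+6s=4$.

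\begin{theorem}\label{th:full}
Suppose that $F$ has order at most $q$ on $(0,\infty)$, and that every $c_i$ has order at least $k$ on $(0,L]$, where $k\ge k^*(q)$. Then consent is strictly dominant in $\Gamma^2(0,L)$.
\end{theorem}

In this regime the announcement is harmless, and the outcome is that of $\Gamma$. For the opposite regime we need the order of the privacy costs only near zero, together with bounds that are uniform over the population.

\begin{assumption}\label{as:low}
The function $F$ has order at least $q$ on $(0,\infty)$, and $1<k<k^*(q)$. There are constants $\delta\in(0,L]$ and $\kappa,K,\gamma>0$, independent of $n$ and $i$, such that:
\begin{itemize}
\item[(a)] $c_i$ has order at most $k$ on $(0,\delta]$, and $c_i'(\delta)\ge\kappa$;
\item[(b)] $c_i'(\lambda)\le K\lambda^\gamma$ on $[0,L]$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:collapse}
Under Assumption~\ref{as:low}, the following hold.
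\begin{itemize}
\item[(i)] The equilibrium variance of $\Gamma$ tends to $0$ as $n\to\infty$.
\item[(ii)] There is a constant $C$, independent of $n$, such that every equilibrium of $\Gamma^2(0,L)$, pure or mixed, has $m\le C$. Its expected variance is therefore at least $\sigma^2/C$.
\item[(iii)] If $\kappa\ge g(\delta)$, then in a pure equilibrium of $\Gamma^2(0,L)$ every participant supplies at least a fraction $s^*$ of the total precision, so that $|P|\le1/s^*$. This part does not require (b).
\end{itemize}
\end{theorem}

Assumption~\ref{as:low} is easily met. Let the privacy costs come from a fixed finite family of twice continuously differentiable functions with $c''(0)>0$. Then $\lambda c''(\lambda)/c'(\lambda)\to1$ as $\lambda\to0$. The assumption holds with $k=2.4$ and $q=\gamma=1$, \emph{whatever the function $F$}.

The condition in (iii) ensures that even a lone participant does not want a precision above $\delta$. For instance, if every $c_i'$ is concave and $c_i'(L)\ge g(L)$, we may take $k=2$, $q=1$ and $\delta=L$. Then at most two agents consent in any pure equilibrium.

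\subsection{The Special Case with Monomial Privacy Costs and Linear Estimation Cost}\label{sec:mono}

Let
\begin{equation}\label{eq:mono}
c_i(\lambda)=\frac{\lambda^k}{k\,w_i^{k-1}},\qquad F(v)=v ,
\end{equation}
so that $q=1$ and $\alpha=(k-1)/(k+1)$. The \emph{weight} $w_i>0$ is larger for agents who care less about privacy. If the weights lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$, then Theorem~\ref{th:full} applies for $k\ge1+\sqrt2$ and Theorem~\ref{th:collapse} applies for $1<k<1+\sqrt2$. So the threshold is sharp, and the same reasoning applies to $k^*(q)$ when $F(v)=v^q$. Write $W_P=\sum_{j\in P}w_j$.

\begin{proposition}\label{pr:mono}
Assume \eqref{eq:mono}, with $1<k<1+\sqrt2$ and $w_i^\alpha\le L$ for all $i$. In $\Gamma^2(0,L)$, a non-empty set $P$ yields variance $W_P^{-\alpha}$. It is an equilibrium if and only if
\[
\frac{w_i}{W_P}\ge s^*\quad(i\in P),\qquad \frac{w_j}{W_P+w_j}\le s^*\quad(j\notin P).
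\]
Such a set always exists.
\end{proposition}

In particular, the share $s^*$ in Theorem~\ref{th:collapse}-(iii) is the exact participation cutoff for these costs.

As an example, take $c_i(\lambda)=\lambda^2$ and $\sigma^2=1$. With $p$ participants, each supplies $(2p^2)^{-1/3}$. An outsider then has cost $(2/p)^{1/3}$, and a participant has cost $(2/p)^{1/3}(1+\frac1{2p})$. A member of a pair pays $1.25$, and would pay $2^{1/3}>1.259$ by refusing. An outsider pays $1$, and would pay $\frac76(2/3)^{1/3}>1.019$ by joining. Every pair is thus a strict equilibrium with variance $1$, while $\Gamma$ has variance $(2/n)^{1/3}$.

\section{The Modified Two-Stage Game}\label{sec:mod}

\subsection{A Minimum Precision Level}

\begin{theorem}\label{th:floor}
Under Assumption~\ref{as:low}, there are constants $\eta_0>0$ and $C'$, independent of $n$, such that:
\begin{itemize}
\item[(i)] if $\eta\le\eta_0$, every pure equilibrium of $\Gamma^2(0,L)$ is an equilibrium of $\Gamma^2(\eta,L)$, with the same variance;
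\item[(ii)] if $\eta\ge\eta_0$, every equilibrium of $\Gamma^2(\eta,L)$ has $m\le C'$.
\end{itemize}
\end{theorem}

Hence, whenever $\Gamma^2(0,L)$ has a pure equilibrium, no choice of $\eta$ guarantees a small variance. Pure equilibria exist in the setting of Proposition~\ref{pr:mono}. They also exist for identical agents: take the largest size $p$ at which a participant's gain is non-negative.

For identical agents, \cite{CGL} recommends the level $\eta^*(n)$, the largest $\eta\le L$ with $G((n-1)\eta)-G(n\eta)\ge c(\eta)$. In the example of Section~\ref{sec:mono}, $\eta^*(n)=(n(n-1))^{-1/3}$. For $n\ge5$ this is below $18^{-1/3}$, so it does not bind in any set of at most three participants. Every pair therefore remains a strict equilibrium. This contradicts the uniqueness asserted in \cite[Lemma~2]{CGL}. Full participation is indeed an equilibrium at $\eta^*(n)$, as stated there, but the improvement in \cite[Theorem~7]{CGL} depends on that equilibrium being selected.

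\subsection{A Maximum Precision Level in the Homogeneous Case}

Lowering $b$ lowers every $\ell_i$, so it cannot increase the precision supplied by a given set of participants. Its benefit is that participants who are at the maximum level cannot make up for a refusal. Let $\lambda^*(n)$ be the equilibrium precision of $n$ identical agents in $\Gamma$.

\begin{proposition}\label{pr:hom}
Let the agents be identical. Consent is strictly dominant:
\begin{itemize}
\item[(i)] in $\Gamma^2(0,\lambda^*(n))$, where the variance equals that of $\Gamma$;
\item[(ii)] in $\Gamma^2(\eta,\eta)$ for every $0<\eta<\eta^*(n)$, where the variance is $1/(n\eta)$.
\end{itemize}
\end{proposition}

In the example, mandatory noise divides the variance by $(n/2)^{1/3}$. Part (ii) shows that the improvement found in \cite{CGL} can be approached in a unique equilibrium, provided that the minimum level is also a maximum.

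\subsection{A Maximum Precision Level in the Heterogeneous Case}

With heterogeneous agents there is a tradeoff. A low level wastes the willingness of the agents with large weights. A high level leaves many agents free to compensate for refusals.

Assume \eqref{eq:mono} with $1<k<1+\sqrt2$. Let the weights lie in a fixed interval $[w_-,w_+]$, with $R=w_+/w_->1$, and let their empirical distribution converge weakly to an atomless distribution $\mu$ with mean $\bar w$. The variance of $\Gamma$ is then asymptotic to $(n\bar w)^{-\alpha}$. For $t>0$, put
\[
\beta=\frac{(k-1)^2}{2}\in(0,1),\qquad S(t)=\mu((t,\infty)),\qquad A(t)=\int\min\{w,t\}\,d\mu(w),
\]
\[
M(t)=\min\Big\{A(t),\ \frac{tS(t)}{1-\beta}\Big\},\qquad M^*=\max_{t>0}M(t).
\]
The ratio $M(t)/t$ is continuous, non-increasing and equal to $1$ near $0$. So for each $\tau>0$ the equation $t^\alpha=\tau\,(M(t)/t)^{1-\alpha}$, or equivalently
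\begin{equation}\label{eq:ttau}
t=\tau M(t)^{1-\alpha},
\end{equation}
has a unique positive solution $t(\tau)$.

\begin{theorem}\label{th:ceiling}
In this setting, the following hold for equilibria that may be pure or mixed.
\begin{itemize}
\item[(i)] Let $b_n=\tau n^{-2/(k+1)}$. For all large $n$, the game $\Gamma^2(0,b_n)$ has an equilibrium. Along every sequence of equilibria,
\[
n^\alpha\,\E[1/X_P]\longrightarrow M(t(\tau))^{-\alpha}.
\]
\item[(ii)] For arbitrary levels $b_n\in(0,L]$ and arbitrary equilibria of $\Gamma^2(0,b_n)$,
\[
\liminf_{n\to\infty}\ n^\alpha\,\E[1/X_P]\ge (M^*)^{-\alpha}.
\]
If $M(t^*)=M^*$, the choice $\tau=t^*(M^*)^{\alpha-1}$ in (i) attains this bound.
\item[(iii)] The limiting ratio of the optimal variance to the variance of $\Gamma$ satisfies
\[
(\bar w/M^*)^\alpha\le\big(1+(1-\beta)\ln R\big)^\alpha ,
\]
and the right side is the supremum over atomless $\mu$ on $[w_-,w_+]$.
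\end{itemize}
\end{theorem}

The proof also describes the equilibria in the limit. Agents with weight above $t(\tau)$ consent and supply the maximum level. The others enter until either all of them have done so, or they supply a fraction $\beta$ of the total precision. These two cases are the two terms of $M$. For quadratic costs $\beta=1/2$, so at least half of the total precision must come from agents who would prefer to add less noise.

\section{Extension of the Model to Linear Regression}\label{sec:reg}

As in \cite{GILR}, give each agent a public feature vector $x_i\in\mathbb R^d\setminus\{0\}$, and suppose that these vectors span $\mathbb R^d$. The estimation cost is the mean squared error of generalized least squares,
\[
f(\lb)=\tr H(\lb)^{-1},\qquad H(\lb)=\sum_i\lambda_ix_ix_i^\top ,
\]
and it is infinite if $H(\lb)$ is singular. The privacy costs are the monomials in \eqref{eq:mono}, with arbitrary positive weights. As in \cite{RGLM}, precisions range over $[0,\infty)$ unless a maximum level is imposed.

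Call $P$ \emph{spanning} if its feature vectors span $\mathbb R^d$. For such a set, the second stage has a unique equilibrium of finite cost (see the Appendix). We assume that it is played, and denote its estimation cost by $V_P$. For other sets, $V_P=\infty$. A \emph{pure equilibrium of finite cost} is a spanning set that no agent strictly prefers to join or to leave.

\begin{theorem}\label{th:reg}
Consider the two-stage regression game.
\begin{itemize}
\item[(i)] If $k\ge1+\sqrt2$, then $N$ is the unique pure equilibrium of finite cost.
\item[(ii)] If $1<k<1+\sqrt2$, every pure equilibrium of finite cost satisfies
\[
|P|\le C_k\,d,\qquad C_k=\frac{2k+1}{1+2k-k^2}.
\]
If also $\|x_i\|\le\xi_+$ and $w_i\le w_+$ for all $i$, then $V_P\ge(d/\xi_+)^{2k/(k+1)}(w_+C_kd)^{-\alpha}$.
\item[(iii)] For $1<k<1+\sqrt2$, there are instances with identical privacy costs that have a pure equilibrium of finite cost with $(C_k-o(1))d$ participants, as $d\to\infty$.
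\item[(iv)] Let $k>1$, $0<\xi_-\le\|x_i\|\le\xi_+$ and $w_i\ge w_->0$. Impose the maximum level $b=\tau n^{-2/(k+1)}$, where $\tau^{k+1}=w_-^{k-1}\xi_-^2/\xi_+^4$. Then $N$ is the unique pure equilibrium of finite cost, and
\[
V_N=\tau^{-1}n^{-\alpha}\tr\Big[\Big(\frac1n\sum_ix_ix_i^\top\Big)^{-1}\Big].
\]
\end{itemize}
\end{theorem}

Statistical leverage takes over the role of the share of total precision. Below the threshold, an agent stays only if her leverage is at least $1/C_k$, and leverages sum to $d$. For quadratic costs, the analyst obtains at most five observations per parameter, whatever the size of the repository.

\section{Concluding Remarks}\label{sec:concl}

Announcing who has consented can decide whether an estimate converges at all. Under Assumption~\ref{as:low}, the announcement reduces a population of any size to a bounded group. An analyst can avoid this by keeping consent confidential. When that is not possible, mandatory noise restores the rate of convergence, both for identical agents and for the monomial populations studied above.

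Our results assume complete information, exact observation of the participants, and rules fixed before consent is given. Theorem~\ref{th:ceiling} optimizes over maximum levels only, and we do not determine the best combination of a minimum and a maximum for heterogeneous agents. In regression we treat only pure equilibria, and below the threshold we do not prove that one exists in every unrestricted instance.

\appendix[Proofs]

\subsection{Concentration Inequalities}

We use two standard bounds. If $Z$ is a sum of independent Bernoulli variables and $\E Z=m$, Chernoff's bounds give $\Pr(Z\le m/2)\le e^{-m/8}$ and $\Pr(Z\ge2m)\le e^{-m/3}$. If $Z$ is a sum of $r$ independent variables, each in an interval of length $a$, Hoeffding's inequality gives $\Pr(|Z-\E Z|\ge u)\le2e^{-2u^2/(ra^2)}$. The latter also holds for the sum of a sample of size $r$ drawn without replacement from numbers in such an interval \cite{Hoeffding}.

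\subsection{Proof of Lemma~\ref{le:second}}

A profile with total $0$ is not an equilibrium, because any participant can make her cost finite. At a profile with total $X>0$, the cost of agent $i$ is convex in $\lambda_i$, with derivative $c_i'(\lambda_i)-g(X)$. She is therefore playing a best response exactly when $\lambda_i=\ell_i(X)$. The function $X-\sum_{j\in P}\ell_j(X)$ is continuous and strictly increasing, negative near $0$ and positive for large $X$. This gives existence and uniqueness.

If $X_P\ge u$, then $X_P=\sum_j\ell_j(X_P)\le\sum_j\ell_j(u)$. The case $X_P\le u$ is symmetric, which proves (i). Removing a positive term from the sum lowers the solution strictly. Hence $X_{P\setminus i}=\sum_{j\in P\setminus i}\ell_j(X_{P\setminus i})\ge X_P-\ell_i(X_P)$, which proves (ii).

\subsection{Proof of Theorem~\ref{th:full}}

A lone participant has infinite gain. So let $i\in Q$ with $|Q|\ge2$. Here and in the next proof we write
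\[
X=X_Q,\quad Y=X_{Q\setminus i},\quad \lambda_j=\ell_j(X),\quad s=\frac{\lambda_i}{X},\quad y=\frac YX<1,\quad z=\frac{g(Y)}{g(X)}>1 .
\]
Note that
\begin{equation}\label{eq:g}
g(u)u^{q+1}=F'(v)/v^{q-1}\quad\text{for } v=1/u .
\end{equation}

For $j\in Q\setminus i$ we have $\ell_j(Y)\le z^{1/(k-1)}\lambda_j$. This is clear if $\lambda_j=L$. Otherwise $c_j'(\lambda_j)=g(X)$ and $c_j'(\ell_j(Y))\le g(Y)$, and the order of $c_j$ gives
\[
(\ell_j(Y)/\lambda_j)^{k-1}\le c_j'(\ell_j(Y))/c_j'(\lambda_j)\le z .
\]
Summing over $j$ yields $y\le(1-s)z^{1/(k-1)}$. By \eqref{eq:g} and the order of $F$, $z\le y^{-(q+1)}$. Thus $y\le(1-s)^\alpha\le1-\alpha s$, and
\[
G(Y)-G(X)>g(X)(X-Y)\ge\alpha\,g(X)\lambda_i .
\]
Integrating $c_i'(u)\le c_i'(\lambda_i)(u/\lambda_i)^{k-1}$ over $[0,\lambda_i]$ gives $c_i(\lambda_i)\le\lambda_ic_i'(\lambda_i)/k\le g(X)\lambda_i/k$. Since $\alpha\ge1/k$, we conclude that $\Delta_i(Q)>0$.

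\subsection{Proof of Theorem~\ref{th:collapse}}

\textbf{Step 1: an agent with a small share prefers to refuse.} Suppose that $s<s^*$ and
\begin{equation}\label{eq:interior}
g(X)\le c_i'(\delta),\qquad g(Y)\le c_j'(\delta)\quad(j\in Q\setminus i).
\end{equation}
We show that
\begin{equation}\label{eq:key}
\Delta_i(Q)\le g(X)\lambda_i\big(\phi(s)-1/k\big)<0 .
\end{equation}
By \eqref{eq:interior}, all precisions in the two subgames are at most $\delta$ and satisfy the first-order condition with equality. The order of $c_j$ then gives $\ell_j(Y)\ge z^{1/(k-1)}\lambda_j$. Summing over $j\in Q\setminus i$ gives $z\le(y/(1-s))^{k-1}$.

By \eqref{eq:g}, $g(u)u^{q+1}$ is now non-increasing. Thus $z\ge y^{-(q+1)}$, and so $y\ge y_0:=(1-s)^\alpha$. The same monotonicity gives
\[
G(Y)-G(X)\le\int_Y^Xg(Y)(Y/u)^{q+1}\,du
=g(X)X\,\frac{zy(1-y^q)}{q}
\le g(X)X\,\frac{y^k(1-y^q)}{q(1-s)^{k-1}} .
\]
The function $y^k(1-y^q)$ decreases where $y^q\ge k/(k+q)$. This region contains $[y_0,1]$, because $y_0^{-q}=1+qs\phi(s)<1+q/k$. We may therefore replace $y$ by $y_0$. Since $(1-s)^{k-1}=y_0^{k+q}$, we obtain
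\[
G(Y)-G(X)\le g(X)X\,\frac{y_0^{-q}-1}{q}=g(X)\lambda_i\phi(s).
\]
Finally, the order of $c_i$ gives $c_i(\lambda_i)\ge\lambda_ic_i'(\lambda_i)/k=g(X)\lambda_i/k$. This proves \eqref{eq:key}.

\textbf{Step 2: proof of (iii).} For any set $Q'$ and any $j\in Q'$, we have $g(X_{Q'})\le c_j'(\delta)$. Otherwise $X_{Q'}\ge\ell_j(X_{Q'})\ge\delta$, and then $g(X_{Q'})\le g(\delta)\le\kappa\le c_j'(\delta)$, a contradiction. So \eqref{eq:interior} always holds, and a participant with $s<s^*$ would refuse. A lone participant has share $1$.

\textbf{Step 3: proof of (i).} By (b), every $\ell_j(u)$ is at least
\[
\underline\ell(u):=\min\{L,(g(u)/K)^{1/\gamma}\}>0 .
\]
Lemma~\ref{le:second}-(i) gives $X_Q\ge\min\{u,|Q|\,\underline\ell(u)\}$ for every $u>0$. Hence $X_Q\to\infty$ uniformly as $|Q|\to\infty$, which proves (i). Also, $X_Q\ge x_0:=\min\{1,\underline\ell(1)\}$ for every non-empty $Q$.

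\textbf{Step 4: proof of (ii).} Choose $p_0\ge2$ such that $|Q|\ge p_0$ implies $X_Q\ge\max\{2L/s^*,\ g^{-1}(\kappa)+L\}$. For such a set and $i\in Q$, we have $s\le s^*/2$ and $Y\ge X-L\ge g^{-1}(\kappa)$. So \eqref{eq:interior} holds, and
\[
\Delta_i(Q)\le-\big(1/k-\phi(s^*/2)\big)\,g(X)\lambda_i .
\]
Some $j\in Q$ has $\lambda_j\ge x_0/|Q|$. By (a),
\[
g(X)=c_j'(\lambda_j)\ge\kappa\Big(\frac{x_0}{\delta|Q|}\Big)^{k-1}.
\]
By (b), $\lambda_i\ge(g(X)/K)^{1/\gamma}$. Therefore $\Delta_i(Q)\le-C_1|Q|^{-r}$, where $r=(k-1)(1+1/\gamma)$ and $C_1>0$ does not depend on $n$.

Take an equilibrium with $m\ge2p_0$, a sure participant $i_0$, and an agent $i\ne i_0$ with $\pi_i>0$. Since $i_0\in P\setminus i$, we always have $\Delta_i(P)\le G(x_0)$. By Chernoff's bounds, $m/2\le|P\cup i|\le3m$ with probability at least $1-2e^{-m/8}$. Hence
\[
0\le\E\Delta_i(P)\le2e^{-m/8}G(x_0)-(1-2e^{-m/8})\,C_1(3m)^{-r}.
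\]
The right side is negative for all large $m$, so $m$ is bounded independently of $n$. The bound on the variance is \eqref{eq:jensen}.

\subsection{Proof of Proposition~\ref{pr:mono}}

The profile $\lambda_i=w_iW_P^{\alpha-1}$ has total $X=W_P^\alpha$ and satisfies $c_i'(\lambda_i)=X^{-2}$. It is feasible, because $\lambda_i\le w_i^\alpha\le L$. So it is the second-stage equilibrium. For $i\in P$ with $s=w_i/W_P<1$, we have $c_i(\lambda_i)=s/(kX)$ and $X_{P\setminus i}=(1-s)^\alpha X$. Hence $\Delta_i(P)=(s/X)(\phi(s)-1/k)$, which has the sign of $s-s^*$. This gives the characterization.

For existence, order the agents so that $w_1\ge\dots\ge w_n$. Let $p$ be the largest index with $w_p/(w_1+\dots+w_p)\ge s^*$. Then $P=\{1,\dots,p\}$ satisfies both conditions.

\subsection{Proof of Theorem~\ref{th:floor}}

Let $C$ and $\underline\ell$ be as in Theorem~\ref{th:collapse} and its proof, and set $\eta_0=\underline\ell((C+1)L)$.

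(i) In $\Gamma^2(0,L)$, every member of a set of size at most $C+1$ supplies at least $\eta_0$. The second-stage outcomes of these sets are therefore unchanged by a minimum level $\eta\le\eta_0$. A pure equilibrium has at most $C$ members, so all the gains that define it are unchanged.

(ii) Integrating $c_i'(u)\ge\kappa(u/\delta)^{k-1}$ shows that every participant pays a privacy cost of at least $c_0=\kappa\min\{\eta_0,\delta\}^k/(k\delta^{k-1})$. Take an equilibrium with $m>1$, a sure participant $i_0$, and $i\ne i_0$ with $\pi_i>0$. By Lemma~\ref{le:second}-(ii),
\[
\Delta_i(P)\le L\,g(\eta_0|P\setminus i|)-c_0 .
\]
Here $|P\setminus i|\ge1$ always, and $\E|P\setminus i|\ge m-1$. Chernoff's bound gives
\[
0\le\E\Delta_i(P)\le L\,g(\eta_0)\,e^{-(m-1)/8}+L\,g\big(\eta_0(m-1)/2\big)-c_0 .
\]
The right side tends to $-c_0$ as $m\to\infty$, so $m$ is bounded.

\subsection{Proof of Proposition~\ref{pr:hom}}

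(i) For $b=\lambda^*(n)$ and $p\le n$, we have $g(pb)\ge g(nb)\ge c'(b)$. So all participants choose $b$ in every subgame. The gain of one of $p$ participants is
\[
G((p-1)b)-G(pb)-c(b)>b\,g(pb)-b\,c'(b)\ge0 .
\]

(ii) The gain of one of $p$ participants is $\int_{p-1}^p\eta\,g(u\eta)\,du-c(\eta)$. The integrand equals $F'(1/(u\eta))/(u^2\eta)$, which decreases strictly in both $u$ and $\eta$. The gain is non-negative at $p=n$ and $\eta=\eta^*(n)$. It is therefore positive for all $p\le n$ and $\eta<\eta^*(n)$.

\subsection{Proof of Theorem~\ref{th:ceiling}}

Let $\rho=2/(k-1)$. Then
\[
\ell_j(u)=\min\{w_ju^{-\rho},b_n\},\qquad 1+\rho=1/\alpha,\qquad 1+\rho\beta=k .
\]
Given a profile $\pi$, let $\bar X$ be the unique solution of $\bar X=\sum_j\pi_j\ell_j(\bar X)$. Define
\[
t_n=b_n\bar X^\rho,\qquad \nu_n=\frac1n\sum_j\pi_j\,\delta_{w_j},\qquad \omega_n=\int\min\{w,t_n\}\,d\nu_n ,
\]
where $\delta_w$ is the unit mass at $w$. The equation for $\bar X$ reads $\bar X=(n\omega_n)^\alpha$. Below, $n$ may run through a subsequence.

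\begin{lemma}\label{le:mf}
Consider any sequence of profiles that have a sure participant $i_0$ and satisfy $\liminf m/n>0$.
\begin{itemize}
\item[(a)] $\bar X\,\E[1/X_P]\to1$.
\item[(b)] Suppose that $t_n\to t\in(0,\infty]$ and $\nu_n\to\nu$ weakly. Put $\omega=\int\min\{w,t\}\,d\nu>0$ and $B=\omega^{-1}\int_{w<t}w\,d\nu$. Then $\omega_n\to\omega$ and, uniformly in $i\ne i_0$,
\begin{equation}\label{eq:mf}
\frac{\bar X^2}{\ell_i(\bar X)}\,\E\Delta_i(P)=\frac1{1+\rho B}-\frac1k\min\Big\{1,\frac t{w_i}\Big\}^{k-1}+o(1).
\end{equation}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The numbers $\ell_j(\bar X)$ are within a factor $R$ of each other, so they lie in $[\bar X/(Rm),\,R\bar X/m]$. By Lemma~\ref{le:second}-(i), every non-empty $Q$ has
\begin{equation}\label{eq:crude}
X_Q\ge\bar X/(Rm).
\end{equation}
Fix $i\ne i_0$, and write $X=X_{P\cup i}$ and $Y=X_{P\setminus i}$. Call an event \emph{negligible} if its probability is $O(e^{-a\sqrt n})$ for some $a>0$, uniformly in $i$.

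The sum $\sum_{j\in P\setminus i}\ell_j(\bar X)/\bar X$ has mean $1-O(1/n)$ and terms of size $O(1/n)$. By Hoeffding's inequality, it is within $n^{-1/4}$ of $1$ outside a negligible event. For large $n$, Lemma~\ref{le:second}-(i) then puts both $X/\bar X$ and $Y/\bar X$ within $2n^{-1/4}$ of $1$. Since $X_P\in\{X,Y\}$, this and \eqref{eq:crude} prove (a).

For (b), $\omega_n\to\omega$ because $\min\{w,t_n\}\to\min\{w,t\}$ uniformly on $[w_-,w_+]$. Subtracting the equations that define $X$ and $Y$ gives
\begin{align}
\ell_i(X)&=X-Y+\sum_{j\in P\setminus i}\big(\ell_j(Y)-\ell_j(X)\big)\notag\\
&=\int_Y^X\Big(1+\rho\,u^{-1-\rho}\sum_{j\in P\setminus i:\ w_j<b_nu^\rho}w_j\Big)\,du .\label{eq:pass}
\end{align}
Outside the negligible event, $b_nu^\rho$ lies between the deterministic numbers $t_n^\pm=t_n(1\pm2n^{-1/4})^\rho$, both of which tend to $t$. Consider the two sums $n^{-1}\sum_{j\in P\setminus i:\,w_j<t_n^\pm}w_j$. Outside another negligible event, they are within $n^{-1/4}$ of their means. These means tend to $B\omega$, since $\nu\le\mu$ is atomless. Also $u^{1+\rho}=n\omega(1+o(1))$ on $[Y,X]$. So the integrand in \eqref{eq:pass} is $1+\rho B+o(1)$, and
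\[
\frac1Y-\frac1X=\frac{\ell_i(X)}{XY\,(1+\rho B+o(1))}.
\]
The privacy cost is exactly
\[
c_i(\ell_i(X))=\frac{\ell_i(X)}{kX^2}\min\Big\{1,\frac{b_nX^\rho}{w_i}\Big\}^{k-1}.
\]
As $\ell_i(X)/\ell_i(\bar X)\to1$, the quantity $\bar X^2\Delta_i(P)/\ell_i(\bar X)$ equals the right side of \eqref{eq:mf} outside a negligible event.

On that event, both $1/Y-1/X$ and $c_i(\ell_i(X))$ lie in $[0,Rm/\bar X]$, by \eqref{eq:crude}. The same quantity is therefore at most $R^2m^2$ in absolute value, and the event contributes $o(1)$ to its expectation.
\end{IEEEproof}

Call a profile \emph{pinned at $i_0$} if $\pi_{i_0}=1$ and the equilibrium conditions hold for all other agents. Every equilibrium is pinned at some agent. For every $i_0$, a pinned profile exists by Nash's theorem, because the other agents play a finite game with finite costs.

\textbf{Step 1: limits of pinned profiles.} Take a sequence of pinned profiles that satisfies the hypotheses of Lemma~\ref{le:mf}-(b). We show that
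\begin{equation}\label{eq:limit}
B\le\beta,\qquad t<\infty,\qquad S(t)>0,\qquad \omega=M(t).
\end{equation}
Suppose that $B>\beta$. For large $n$, \eqref{eq:mf} is negative for all $i\ne i_0$ with $w_i<t$, so these agents refuse. Then $\nu((0,t))=0$ and $B=0$, a contradiction. Hence $B\le\beta<1$, which forces $t<\infty$ and $S(t)\ge\nu((t,\infty))>0$.

For each $\varepsilon>0$ and large $n$, \eqref{eq:mf} is now positive whenever $w_i\ge t+\varepsilon$. So $\nu=\mu$ on $(t,\infty)$, and $(1-B)\omega=tS(t)$. Thus $\omega\le tS(t)/(1-\beta)$, with equality if $B=\beta$. Also $\omega\le A(t)$, because $\nu\le\mu$. If $B<\beta$, then \eqref{eq:mf} is eventually positive for all $i\ne i_0$, so $\nu=\mu$ and $\omega=A(t)$. In both cases $\omega=M(t)$.

\textbf{Step 2: the limit in (i).} Let $b=b_n=\tau n^{\alpha-1}$, and take any sequence of pinned profiles. We first show that $\liminf m/n>0$.

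Since $b^{1+\rho}=\tau^{1+\rho}n^{-\rho}$, there is $\varepsilon_0>0$ such that $w_-(pb)^{-\rho}\ge b$ for all $p\le\varepsilon_0n$. In a set of such a size $p$, everybody supplies $b$, and a refusal raises the variance by at least $1/(p^2b)$. By Markov's inequality, $|P\cup i|\le4m$ with probability at least $1/2$. So, if $4m\le\varepsilon_0n$,
\[
b\,\E\Delta_i(P)\ge\frac1{32m^2}-b\,c_i(b)\ge\frac1{32m^2}-\frac{\tau^{k+1}}{k\,w_-^{k-1}n^2}.
\]
If $m/n\to0$ along a subsequence, all expected gains are eventually positive. Then $m=n$, a contradiction.

Next, $t_n=\tau\omega_n^{1-\alpha}$ and $\omega_n\ge(m/n)\min\{w_-,t_n\}$, so $t_n$ stays away from $0$. Every subsequence therefore has a further subsequence to which Step~1 applies. Its limit satisfies \eqref{eq:ttau}, so $t=t(\tau)$. Thus $\omega_n\to M(t(\tau))$ along the whole sequence, and Lemma~\ref{le:mf}-(a) gives the stated limit.

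\textbf{Step 3: existence in (i).} For each $n$, take a profile pinned at an agent $i_0$ of largest weight. Suppose that infinitely many of these are not equilibria, and pass to a subsequence of them to which Step~1 applies. Since $S(t)>0$, there is $\varepsilon>0$ such that, for large $n$, both $i_0$ and some other agent $i_1$ have weight at least $t+\varepsilon$. By Step~1, $\pi_{i_1}=1$. Apply Lemma~\ref{le:mf} with $i_1$ as the sure participant. It gives $\E\Delta_{i_0}(P)>0$ for large $n$, so the profile is an equilibrium. This is a contradiction.

\textbf{Step 4: proof of (ii).} Take a subsequence of equilibria along which $n^\alpha\E[1/X_P]$ has a finite limit; if there is none, the bound is trivial. Since $X_P\le(w_+|P|)^\alpha$, Jensen's inequality gives $\E[1/X_P]\ge(w_+m)^{-\alpha}$. So $\liminf m/n>0$. By Lemma~\ref{le:mf}-(a), $\omega_n$ stays away from $0$, and so does $t_n\ge\omega_n$. Step~1 applies to a further subsequence, and shows that the limit is $M(t)^{-\alpha}\ge(M^*)^{-\alpha}$. For $\tau=t^*(M^*)^{\alpha-1}$, equation \eqref{eq:ttau} gives $t(\tau)=t^*$.

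\textbf{Step 5: proof of (iii).} We have $A'=S$ and $A(w_-)=w_-\le M^*\le\bar w=A(w_+)$. Let $t_0$ be the largest point of $[w_-,w_+]$ with $A(t_0)=M^*$. For $t\in(t_0,w_+]$ we have $A(t)>M^*$, and hence $tS(t)\le(1-\beta)M^*$. Therefore
\[
\bar w=M^*+\int_{t_0}^{w_+}S(t)\,dt\le M^*\big(1+(1-\beta)\ln R\big).
\]
For tightness, we may assume $w_-=1$, since $\bar w/M^*$ is invariant under scaling. For small $\varepsilon>0$, choose a continuous non-increasing $S$ with $S(1)=1$ and $S(R)=0$, such that $S(t)\le(1-\beta)/t$ on $[1+\varepsilon,R]$, with equality on $[1+\varepsilon,R-\varepsilon]$. Then $M^*\le1+\varepsilon$ and $\bar w\ge1+(1-\beta)\ln\frac{R-\varepsilon}{1+\varepsilon}$. Let $\varepsilon\to0$.

\subsection{Proof of Theorem~\ref{th:reg}}

\textbf{Step 1: the second stage.} For spanning $P$, the second stage has the potential $\Phi(\lb)=f(\lb)+\sum_jc_j(\lambda_j)$, on profiles supported in $P$. This function is lower semicontinuous and coercive, and it is strictly convex and differentiable where finite. Its unique minimizer $\lb$ is therefore the unique equilibrium of finite cost.

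Write $H=H(\lb)$, $\Phi_P=\Phi(\lb)$ and $a_j=c_j(\lambda_j)$. Since $\partial_jf=-\|H^{-1}x_j\|^2<0$ and $c_j'(0)=0$, every participant has $\lambda_j>0$, and
\[
ka_j=\lambda_jc_j'(\lambda_j)=\lambda_j\|H^{-1}x_j\|^2 .
\]
Summing over $j\in P$ gives
\begin{equation}\label{eq:euler}
k\sum_{j\in P}a_j=V_P,\qquad V_P=\frac k{k+1}\,\Phi_P .
\end{equation}
The leverages $h_j=\lambda_jx_j^\top H^{-1}x_j$ are positive and sum to $d$. Since $\det(H-\lambda_jx_jx_j^\top)=(1-h_j)\det H$, we have $h_j<1$ if $P\setminus j$ is spanning, and $h_j=1$ otherwise.

\textbf{Step 2: the effect of one refusal.} Let $i\in P$, with $P\setminus i$ spanning. We claim that
\begin{equation}\label{eq:sandwich}
\frac{k(k-1)}{k+1}\,a_i<V_{P\setminus i}-V_P\le\frac k{k+1}\Big(\frac k{1-h_i}-1\Big)a_i .
\end{equation}
Let $\lb^0$ be $\lb$ with its $i$-th entry set to $0$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
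\Phi(\lb^0)-\Phi_P=\frac{\lambda_i\|H^{-1}x_i\|^2}{1-h_i}-a_i=\Big(\frac k{1-h_i}-1\Big)a_i .
\end{equation}
The upper bound follows from $\Phi_{P\setminus i}\le\Phi(\lb^0)$ and \eqref{eq:euler}.

For the lower bound, let $\lb'$ be the minimizer for $P\setminus i$. Convexity of $f$ and the equations $\partial_jf(\lb)=-c_j'(\lambda_j)$ give
\[
\Phi_{P\setminus i}-\Phi_P\ge(k-1)a_i+\sum_{j\in P\setminus i}\big[c_j(\lambda_j')-c_j(\lambda_j)-c_j'(\lambda_j)(\lambda_j'-\lambda_j)\big].
\]
The sum is positive unless $\lb'=\lb^0$. In that case the left side is given by \eqref{eq:sm}, and again exceeds $(k-1)a_i$. With \eqref{eq:euler}, this proves \eqref{eq:sandwich}.

\textbf{Step 3: proof of (i) and (ii).} If $k\ge1+\sqrt2$, then $k(k-1)\ge k+1$. By \eqref{eq:sandwich}, every outsider strictly gains by joining a spanning set. No member of $N$ wants to leave, either by \eqref{eq:sandwich} or because her departure makes the cost infinite. This proves (i).

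Now let $k<1+\sqrt2$, and let $P$ be a pure equilibrium of finite cost. For $i\in P$, either $h_i=1$, or $V_{P\setminus i}-V_P\ge a_i$ and \eqref{eq:sandwich} applies. In the second case,
\[
h_i\ge1-\frac{k^2}{2k+1}=\frac1{C_k}.
\]
Since $C_k>1$, this bound holds in both cases, and summing gives $|P|\le C_kd$.

Put $\Lambda=\sum_j\lambda_j$. Then $V_P\ge d^2/\tr H\ge d^2/(\xi_+^2\Lambda)$. By \eqref{eq:euler} and convexity of $\lambda^k$, also $V_P\ge\Lambda^k(w_+|P|)^{1-k}$. Multiplying the $k$-th power of the first inequality by the second gives $V_P^{k+1}\ge(d/\xi_+)^{2k}(w_+|P|)^{1-k}$. This completes (ii).

\textbf{Step 4: proof of (iii).} Fix $D\in(1,C_k)$, and let $n>d$ be odd with $n/d\to D$. For a set $T\subseteq\{1,\dots,(n-1)/2\}$ of size $\lfloor d/2\rfloor$, let $x_j$ have the coordinates
\[
\sqrt{2/n}\,\cos(2\pi uj/n),\qquad \sqrt{2/n}\,\sin(2\pi uj/n)\qquad(u\in T),
\]
with one more coordinate $1/\sqrt n$ if $d$ is odd. Orthogonality of the Fourier basis gives $\sum_jx_jx_j^\top=I$, and $\|x_j\|^2=h:=d/n$. For $i\ne j$,
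\[
\langle x_i,x_j\rangle=\frac2n\sum_{u\in T}\cos\big(2\pi u(i-j)/n\big)+O(1/n).
\]
The same cosines summed over all $u\in\{1,\dots,(n-1)/2\}$ give $-1/2$. Choose $T$ uniformly at random. Hoeffding's inequality and a union bound show that some $T$ has $\max_{i\ne j}|\langle x_i,x_j\rangle|=O(\sqrt{\ln n/n})$. Fix such a set.

Give every agent the cost $c(\lambda)=h\lambda^k/k$. With $P=N$, the profile $\lambda_j=1$ satisfies the first-order conditions, so $h_j=h$ and $a_j=h/k$. Fix $i$. At $\lb^0$ we have $H(\lb^0)=I-x_ix_i^\top$, so $H(\lb^0)^{-2}=I+\theta x_ix_i^\top$ with $\theta=(2-h)/(1-h)^2$. Thus, for $j\ne i$,
\[
-\partial_jf(\lb^0)=h+e_j,\qquad e_j=\theta\langle x_i,x_j\rangle^2 .
\]
Here $\sum_{j\ne i}e_j\le\theta h=O(1)$ and $\max_{j\ne i}e_j\to0$. For any profile $\lb'$ with $\lambda_i'=0$, convexity of $f$ gives
\[
\Phi(\lb')-\Phi(\lb^0)\ge\sum_{j\ne i}\big[c(\lambda_j')-c(1)-(h+e_j)(\lambda_j'-1)\big].
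\]
The $j$-th bracket is smallest at $\hat\lambda_j=(1+e_j/h)^{1/(k-1)}$. Since $c'(1)=h$, its value there is at least $-e_j(\hat\lambda_j-1)$. The sum is therefore at least $-o(1)$, uniformly in $i$. By \eqref{eq:euler} and \eqref{eq:sm},
\[
V_{N\setminus i}-V_N\ge\frac k{k+1}\Big(\frac k{1-h}-1\Big)\frac hk-o(1).
\]
Since $h\to1/D>1/C_k$, this exceeds $a_i=h/k$ for large $d$. So $N$ is an equilibrium with $(D+o(1))d$ participants. Letting $D$ increase to $C_k$ proves (iii).

\textbf{Step 5: proof of (iv).} At any profile in $[0,b]^n$ of finite cost, $H$ has norm at most $nb\xi_+^2$. Hence
\[
-\partial_if=\|H^{-1}x_i\|^2\ge\frac{\xi_-^2}{n^2b^2\xi_+^4}=\Big(\frac b{w_-}\Big)^{k-1}\ge c_i'(b).
\]
So every member of a spanning set supplies $b$. An agent who joins such a set lowers $f$ by at least $b\,c_i'(b)>c_i(b)$. As in Step~3, $N$ is the unique pure equilibrium of finite cost. Its information matrix is $b\sum_ix_ix_i^\top$, and $nb=\tau n^\alpha$, which gives the formula for $V_N$.

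\end{document}
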